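# Step Lengths for Fenchel Cuts on Knapsack Polyhedra at Nearly the Cost of One Dynamic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of Boyd's ascent algorithm for generating Fenchel cuts must find the longest feasible step in a given direction. For knapsack polyhedra Boyd proved that finitely many evaluations of a dynamic program suffice. With $n$ variables and integer capacity $b$, one evaluation costs $O(nb)$, and the standard methods whose cost is independent of the objective data need about $n$ evaluations. We give a randomized algorithm that always finds the exact step and uses an expected $O(nb\log^2(nb))$ arithmetic operations, whatever the objective data. If no weight exceeds $W$, a variant uses an expected $(n+W^2)\log^{O(1)}(nW)$ operations. The paper closes with applications to rotating a Fenchel cut into a facet and to the knapsack problem with a ratio objective.

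## 1 Introduction

Crowder, Johnson, and Padberg [11] showed that cuts derived from the individual rows of a 0/1 program can be enough to make the program tractable. Boyd [4] then asked how far such cuts can go. His Fenchel cuts separate a point exactly from the knapsack polyhedron of a row, and with them he optimized over the intersection of these polyhedra for all but one of his test problems.

Boyd generates a cut by an ascent algorithm for a linear program with one constraint for each feasible knapsack solution. These constraints cannot be listed, so the ratio test becomes a problem in its own right, which he calls FPARAM. His main result [4, Theorem 6] is that FPARAM can be solved with a finite number of evaluations of the knapsack recursion. The proof visits successive parameter values at which the recursion changes and gives no bound on their number.

Later bounds come from fractional and parametric optimization, where the knapsack case goes back at least to Ishii, Ibaraki, and Mine [14]. Let $n$ be the number of variables and $b$ the capacity.

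- Dinkelbach's method takes $O(\log(nC))$ evaluations for integer objective data bounded by $C$ [16]. This is of limited use here. The iterates and directions of the ascent algorithm solve linear systems of order up to $n+1$, so the usual estimate of $\log C$ is itself of order $n\log n$ or more.
- Burkard and Pferschy [6] applied the parametric search of Megiddo [17, 18] to a closely related inverse problem and obtained $O(n^2b\log b/\log(n\log b))$ operations. This is the bound recorded in the recent survey [20, Section 4.5].
- Cole's refinement of parametric search [10], applied to the $n$ stages of the recursion, gives $O(nb(n+\log b))$ operations.
- The accelerated Newton method of Dadush, Koh, Natura, and Végh [12] solves 0/1 ratio problems in $O(n\log n)$ evaluations, and hence in $O(n^2b\log n)$ operations.

The last three bounds are independent of the objective data, and each exceeds the cost of one evaluation by a factor of about $n$. The factor can be traded away by applying Megiddo's method to a balanced tree of convolutions, but writing out a convolution takes work quadratic in $b$.

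In this paper we remove the factor without this penalty. Theorem 4 solves FPARAM exactly with an expected $O(\log^2(nb))$ evaluations and $O(nb\log(nb))$ further operations. The total, $O(nb\log^2(nb))$, is below the last three bounds whenever $\log b=o(\sqrt n)$. Theorem 7 gives a second bound, $(n+W^2)\log^{O(1)}(nW)$, where $W$ is the largest weight. Up to logarithms, this is the bound of Bringmann [5] and Jin [15] for a single nonparametric knapsack problem. Still faster nonparametric algorithms have recently been announced [21], and we make no claim of optimality.

The method uses the tree of convolutions but writes out only a few randomly chosen entries of it. The ordinary recursion is used to discover which of the other entries still need attention. The pruning step is that of Megiddo [19] and Dyer [13], and the sampling estimate is a one-dimensional form of the argument of Clarkson and Shor [9]. Randomization as a substitute for parallelism in parametric search is familiar from Chan [7]. What is new is the combination of the two ways of computing the same tables, and the bounds that result.

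## 2 Fenchel Cuts and Step Lengths

Let $n\ge2$, and let $a_1,\dots,a_n$ and $b$ be integers with $1\le a_j\le b$. Define

$$K=\{x\in\{0,1\}^n: ax\le b\},\qquad P=\operatorname{conv}K.$$

For a point $\hat x$ to be separated from $P$, put

$$f(\lambda)=\max\{\lambda x:x\in K\},\qquad v(\lambda)=\lambda\hat x-f(\lambda).$$

The valid inequality $\lambda x\le f(\lambda)$ is a Fenchel cut when $v(\lambda)>0$. By an *evaluation* we mean the computation of $f(p)$ and a maximizing $x$ for one vector $p$. The knapsack recursion does this in $O(nb)$ operations.

All objective data are arbitrary rationals. An *operation* is an arithmetic operation, a comparison, or the drawing of a uniformly random index. Expectations refer only to these drawings. Every algorithm below returns an exact answer and terminates with probability one. Logarithms are to base 2.

Boyd's algorithm solves

$$(G)\qquad \max\{z:\ z\le\lambda(\hat x-x)\ \text{ for all }x\in K,\quad \lambda\in\Lambda\},$$

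where $\Lambda=\{\lambda:0\le\lambda\le1,\ \sum_j\lambda_j\le\beta\}$ for a constant $\beta>0$. Given a feasible point $[\lambda,v(\lambda)]$ and a direction $[d,1]$, FPARAM asks for the largest $\theta$ such that $[\lambda,v(\lambda)]+\theta[d,1]$ is feasible. The ascent algorithm also needs a constraint that blocks further movement. It is convenient to solve a slightly more general problem.

**Problem STEP:** Given vectors $\lambda,d$ and scalars $\gamma,\delta$ with $f(\lambda)\le\gamma$, find

$$\theta^*=\sup\{\theta\ge0: f(\lambda+\theta d)\le\gamma+\theta\delta\}.$$

If $\theta^*$ is finite, also find $x\in K$ with $dx>\delta$ and $(\lambda+\theta^*d)x=\gamma+\theta^*\delta$.

**Observation 1** *FPARAM reduces to one instance of STEP and $O(n)$ further operations.*

**Proof.** The constraint of $(G)$ belonging to $x$ holds at step $\theta$ exactly when

$$(\lambda+\theta d)x\le \lambda\hat x-v(\lambda)+\theta(d\hat x-1).$$

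Take $\gamma=\lambda\hat x-v(\lambda)=f(\lambda)$ and $\delta=d\hat x-1$. The constraint returned by STEP is tight at $\theta^*$ and violated beyond it. It remains to compare $\theta^*$ with the result of an ordinary ratio test on $\Lambda$. $\square$

For any other explicitly given polyhedral domain, only the cost of this last ratio test changes.

From now on write

$$p(\theta)=\lambda+\theta d,\qquad F(\theta)=f(p(\theta)).$$

The function $F$ is convex and piecewise affine. Hence for $\theta\ge0$ we have $\theta\le\theta^*$ if and only if $F(\theta)\le\gamma+\theta\delta$.

A *bracket* is an interval $J=[l,u]$ with $0\le l\le\theta^*<u$. A *test* at an interior point $\theta$ of $J$ decides whether $\theta\le\theta^*$. It replaces $J$ by $[\theta,u]$ if so and by $[l,\theta]$ if not. A test costs one evaluation and leaves a bracket. To *narrow* a bracket is to apply a sequence of tests.

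**Observation 2** *One evaluation and $O(n)$ operations either show that $\theta^*=\infty$ or produce a bracket. Given a bracket on which $F$ is affine, one evaluation and $O(n)$ operations solve STEP.*

**Proof.** Let $x'$ maximize $dx$ on $K$. If $dx'\le\delta$ then $\theta^*=\infty$. Otherwise the inequality belonging to $x'$ fails for $\theta>\theta'=(\gamma-\lambda x')/(dx'-\delta)$, so $[0,\theta'+1]$ is a bracket.

Now suppose $F$ is affine on a bracket $[l,u]$, and let $x$ be optimal at its midpoint. The function $F(\theta)-p(\theta)x$ is affine and nonnegative on $[l,u]$ and vanishes at the midpoint, so it vanishes throughout. Since $F(l)\le\gamma+l\delta$ and $F(u)>\gamma+u\delta$, it follows that $dx>\delta$ and $\theta^*=(\gamma-\lambda x)/(dx-\delta)$. $\square$

The remaining task is to narrow a bracket until $F$ is affine on it.

## 3 Narrowing a Bracket

Nothing in this section depends on the knapsack structure. The number $\theta^*$ may be any fixed number for which tests are available.

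We begin with functions given explicitly as maxima of affine functions. The following result is the pruning argument of [13, 19], with the proof included for completeness.

**Theorem 1** *Suppose nonempty lists of affine functions are given, with total length $L$. Using $O(\log(2L))$ tests and $O(L)$ other operations, a bracket can be narrowed so that in each list a known member is largest throughout the bracket.*

**Proof.** Let $e$ be the sum over the lists of their lengths less one, and suppose $e>0$. Within each list form as many disjoint pairs as possible. This gives at least $e/2$ pairs.

Call a pair settled if one member is at least the other throughout the bracket. The members of an unsettled pair cross at a single interior point. If there are such points, test at their median. At least half of them then cease to be interior, so at least half of all pairs are settled. Delete the smaller member of each settled pair, or either member if they coincide.

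No list changes its maximum on the bracket, and $e$ falls to at most $3e/4$. Lists of length one can be set aside, and the others have total length at most $2e$. With linear-time selection the iteration therefore costs $O(e)$ operations. Repeating until $e=0$ gives the result. $\square$

The functions that concern us are also maxima of lists, but there are too many lists to write down. Consider functions $\phi_1,\dots,\phi_M$ on a bracket $J$, with two kinds of access.

- **(A)** For any one index $i$, we can produce in $O(N)$ operations a nonempty list of at most $N$ affine functions whose maximum equals $\phi_i$ on $J$.
- **(B)** For any one $\theta\in J$, a procedure called a *sweep* returns all the values $\phi_1(\theta),\dots,\phi_M(\theta)$.

No assumption is made about how a sweep works. In particular, it need not look at the lists in (A), and it may be entirely sequential. The algorithm in Figure 1 uses sweeps to find the functions that are not yet affine, and applies Theorem 1 to a sample of them.

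> **Given:** a bracket, functions satisfying (A) and (B), and an integer $r\ge2$.
>
> **Step 1:** Let $[l,u]$ be the current bracket. Sweep at $l$, $u$, and $(l+u)/2$, and set
> $$U=\{i:\ 2\phi_i((l+u)/2)<\phi_i(l)+\phi_i(u)\}.$$
> If $U$ is empty, return for each $i$ the affine function agreeing with $\phi_i$ at $l$ and $u$, and stop.
>
> **Step 2:** Draw $r$ indices from $U$ independently and uniformly, and produce their lists.
>
> **Step 3:** Narrow the bracket by applying Theorem 1 to these lists. Go to Step 1.

Figure 1: Algorithm to Make $\phi_1,\dots,\phi_M$ Affine

**Theorem 2** *When the algorithm in Figure 1 stops, every $\phi_i$ agrees on the final bracket with the affine function returned for it. The expected number of iterations is at most $6+2\log M/\log r$. Each iteration uses three sweeps, $O(\log(rN))$ tests, and $O(M+rN)$ other operations.*

**Proof.** Each $\phi_i$ is convex by (A). A convex function on an interval is affine exactly when it meets its chord at the midpoint. Thus $U$ is the set of indices whose functions are not affine on the current bracket. This proves correctness, and the cost of an iteration follows from Theorem 1.

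To count iterations, condition on the state at the start of Step 2. For $i\in U$, let $l_i$ be the largest breakpoint of $\phi_i$ in $(l,\theta^*]$, or $l$ if there is none. Let $u_i$ be its smallest breakpoint in $(\theta^*,u)$, or $u$ if there is none. The algorithm does not know these numbers, but they are fixed before the sample is drawn. For any bracket $[l',u']\subseteq[l,u]$,

$$\phi_i\text{ is affine on }[l',u']\iff l_i\le l'\ \text{ and }\ u'\le u_i. \tag{1}$$

Let $i_1,\dots,i_r$ be the sample, $[l',u']$ the bracket after Step 3, and $U'\subseteq U$ the next set found in Step 1. Every sampled function is affine on $[l',u']$. By (1), each $i\in U'$ must therefore satisfy

$$l_i>\max\{l_{i_1},\dots,l_{i_r}\}\quad\text{or}\quad u_i<\min\{u_{i_1},\dots,u_{i_r}\}.$$

Draw one more independent uniform index $i_0\in U$. At most one of $l_{i_0},\dots,l_{i_r}$ is strictly larger than all the others, so by symmetry $l_{i_0}$ has this property with probability at most $1/(r+1)$. The same bound holds for $u_{i_0}$ being strictly smallest. Consequently

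$$\mathbb E|U'|=|U|\Pr(i_0\in U')\le\frac{2|U|}{r+1}\le\frac{|U|}{\sqrt r}.$$

By induction, the expected size of $U$ after $t$ executions of Step 3 is at most $Mr^{-t/2}$, where $U$ is regarded as empty once the algorithm stops. The same quantity bounds the probability that $U$ is then nonempty. The expected number of iterations is thus at most

$$1+\sum_{t\ge0}\min\{1,Mr^{-t/2}\}\le 1+\left\lceil\frac{2\log M}{\log r}\right\rceil+\frac1{1-2^{-1/2}}\le 6+\frac{2\log M}{\log r}.\qquad\square$$

## 4 Step Lengths for Knapsack Polyhedra

We now show that the knapsack recursion provides both kinds of access. A *table of capacity $B$* has entries $T(0),\dots,T(B)$, each a number or $-\infty$. The convolution of two such tables is

$$(S*T)(k)=\max_{0\le j\le k}\{S(j)+T(k-j)\},\qquad 0\le k\le B. \tag{2}$$

This operation is associative and commutative. A table that depends on $\theta$ is called *affine on $J$* if each entry is either an affine function on $J$ or is $-\infty$ throughout $J$. It is called *simple* if, for each fixed $\theta\in J$, its convolution with any numerical table can be computed in $O(B)$ operations.

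A convolution of several simple tables can be computed in two ways. Splitting the factors into two halves and using (2) describes a single entry by a short list, which gives access of type (A). Absorbing the factors one at a time computes all entries quickly, which gives access of type (B).

**Theorem 3** *Let $m\ge2$ and $B\ge1$. Let $T_1,\dots,T_m$ be tables of capacity $B$ that are affine on a bracket, with known coefficients, and suppose $T_2,\dots,T_m$ are simple. The bracket can be narrowed so that $T_1*\cdots*T_m$ is affine on it, and the coefficients of this table can be found, with an expected $O(\log^2(mB))$ tests and an expected $O(mB\log(mB))$ other operations.*

**Proof.** For $h=0,\dots,\lceil\log m\rceil$, divide $1,\dots,m$ into consecutive blocks of $2^h$ indices, the last block possibly being shorter. Call these the blocks of level $h$. The table of a block is the convolution of its members. We proceed through the levels, maintaining that all tables of the current level are affine on the bracket, with known coefficients. This holds at level 0.

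Suppose it holds at level $h-1$. A block of level $h$ consists of one or two blocks of level $h-1$. By (2), each entry of its table is the maximum of at most $B+1$ terms, each affine or identically $-\infty$. These terms can be listed in $O(B)$ operations from the stored coefficients. An entry is therefore either $-\infty$ throughout the bracket or satisfies (A) with $N=B+1$. There are $M\le m(B+1)$ entries of the second kind on the level.

To sweep at $\theta$, take each block of level $h$, evaluate its first table at $\theta$, and convolve with its remaining tables in turn. All of the remaining tables are simple. The blocks are disjoint, so a sweep of the whole level costs $O(mB)$ operations. One preliminary sweep identifies the entries equal to $-\infty$.

Apply Theorem 2 with $r=m$ to all finite entries of the level together. This establishes the required property at level $h$. An iteration uses $O(\log(mB))$ tests and $O(mB)$ other operations, sweeps included. Whatever happened at earlier levels, the expected number of iterations is at most $6+2\log(m(B+1))/\log m$. Over all levels the expected number is therefore at most

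$$\lceil\log m\rceil\left(6+\frac{2\log(m(B+1))}{\log m}\right)=O(\log(mB)).$$

The last level consists of the single table $T_1*\cdots*T_m$. $\square$

The main result follows by choosing one table for each variable.

**Theorem 4** *The problems STEP and FPARAM associated with $P$ can be solved exactly with an expected $O(\log^2(nb))$ evaluations and an expected $O(nb\log(nb))$ other operations. When the evaluations use the knapsack recursion, the expected total is*

$$O(nb\log^2(nb))$$

*operations. These bounds do not depend on $\lambda,d,\gamma,\delta$, or $\hat x$.*

**Proof.** By Observation 1 it suffices to solve STEP, and by Observation 2 we may assume that a bracket is known. All tables will have capacity $b$. Let $Z$ be the table whose entries are all zero. For each variable $j$ define

$$T_j(0)=0,\qquad T_j(a_j)=p_j(\theta),\qquad T_j(k)=-\infty\ \text{ otherwise}.$$

These tables are affine. Each $T_j$ is simple, because

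$$(S*T_j)(k)=\max\{S(k),\ S(k-a_j)+p_j(\theta)\},$$

with the second term omitted when $k<a_j$.

Entry $k$ of $T_1*\cdots*T_n$ is the maximum of $p(\theta)x$ over 0/1 vectors with $ax=k$. Entry $b$ of $Z*T_1*\cdots*T_n$ is therefore $F(\theta)$. Theorem 3, with $m=n+1$ and $B=b$, yields a bracket on which $F$ is affine. Each test costs one evaluation, and Observation 2 completes the solution. $\square$

The evaluations in Theorem 4 may be carried out by any exact knapsack algorithm, since their internal comparisons are never examined.

The operation count also does not conceal any growth in the numbers. Every finite entry or term that is listed is a sum of some of the functions $p_j(\theta)$. Each test point is consequently a quotient of signed subset sums of $\lambda$ and $d$. Sweeps take place at such points, at the initial endpoints, or at the average of two of these. All numbers that occur thus have encoding length polynomial in that of the input.

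## 5 Knapsack Polyhedra with Small Weights

When $W=\max_ja_j$ is small, even one pass through a table of $nb$ states is wasteful. We show that the method also applies to the algorithm of Bringmann [5]. Two known results are needed. The first is an application of matrix searching [1], in the form used for knapsack problems in [2, 5].

**Theorem 5** ([1, 2]) *Let $w$ be a positive integer and let $c(0),\dots,c(q)$ be a concave sequence with $qw\le B$. Let $T(iw)=c(i)$ for $0\le i\le q$, and let the other entries of $T$ be $-\infty$. For any numerical table $S$ of capacity $B$, the table $S*T$ and maximizing indices for its finite entries can be computed in $O(B)$ operations.*

Here each residue class modulo $w$ is one matrix search, with infinite entries handled by sufficiently large finite penalties. The second result limits the distance between an optimal solution and the greedy solution.

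**Theorem 6** (Bringmann [5, Theorem 12]) *Let $p$ be a positive integer vector with $p_1/a_1>\dots>p_n/a_n$, and let $y$ be the incidence vector of the longest prefix of $1,\dots,n$ that has weight at most $b$. In $n\log^{O(1)}(2n)$ operations one can compute a partition $I_1,\dots,I_s$ of the indices, with $s=O(\log^2(2n))$, and numbers $\Delta_1,\dots,\Delta_s$ such that every maximizer $x$ of $px$ on $K$ satisfies*

$$\sum_{j\in I_t}a_j|x_j-y_j|\le\Delta_t,\qquad t=1,\dots,s. \tag{3}$$

*Moreover $m_t\Delta_t=O(W^2\log^3(2n))$, where $m_t$ is the number of distinct weights in $I_t$.*

The construction in [5, Section 4] repeatedly applies a procedure that reads only the ordered weights and $y$. The same partition and bounds therefore serve for all profit vectors that give the same order.

Ties cause no difficulty. A real vector $p$ with $p_1/a_1\ge\dots\ge p_n/a_n\ge0$ is the limit of a sequence of positive rational vectors with strictly decreasing ratios. Theorem 6 applies to each of these after scaling. Some $x\in K$ is optimal for infinitely many of them, and hence for $p$. Thus *some* maximizer for $p$ satisfies (3).

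**Theorem 7** *The problems STEP and FPARAM associated with $P$ can be solved exactly in an expected $(n+W^2)\log^{O(1)}(nW)$ operations, independently of the objective data.*

**Proof.** Put $H=\log(2nW)$. We first describe how to narrow a bracket until $F$ is affine, and then account for the evaluations.

*Fixing the order.* Pass the $n+1$ affine functions $p_1(\theta)/a_1,\dots,p_n(\theta)/a_n$ and $0$ through a sorting network of depth $O(\log^2n)$ [3]. At each layer apply Theorem 1 to the pairs being compared. This takes $O(H^3)$ tests and $O(nH^2)$ other operations. It produces a nonincreasing order that is valid at every point of the resulting bracket.

Variables placed after the zero function have nonpositive profit on the bracket, and deleting them does not change $F$ there. If the remaining variables have total weight at most $b$, then $F$ is the sum of their profits and is already affine. Otherwise compute $y$, the nonempty parts $I_t$, and the numbers $\Delta_t$ of Theorem 6 for these variables. For every $\theta$ in the bracket, some optimal solution satisfies (3).

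Round the $\Delta_t$ up to positive integers, which preserves the bound on $m_t\Delta_t$ because $m_t\le W$. Number the parts so that $\Delta_1\le\dots\le\Delta_s$, and put $B_t=\Delta_1+\dots+\Delta_t$. Then

$$m_tB_t\le s\,m_t\Delta_t=O(W^2H^5). \tag{4}$$

*Building the tables.* Give variable $j$ the sign $+$ and the gain $p_j(\theta)$ if $y_j=0$. Give it the sign $-$ and the gain $-p_j(\theta)$ if $y_j=1$. A *class* consists of the variables in one part that have the same sign and the same weight $w$. The table of a class has in position $iw$ the sum of its $i$ largest gains, for $i$ from zero to the size of the class, and has $-\infty$ elsewhere.

The order of the gains within a class is fixed on the bracket, so this table is affine with known coefficients. Its finite entries form a concave sequence. By Theorem 5 it is simple when truncated or padded to any capacity.

For each sign $\sigma$, start with the table $A_0^\sigma$ whose only entry is $A_0^\sigma(0)=0$. For $t=1,\dots,s$, extend $A_{t-1}^\sigma$ to capacity $B_t$ with entries $-\infty$. Then convolve it with the tables of all classes of sign $\sigma$ in $I_t$, and call the result $A_t^\sigma$. If there is at least one such class, use Theorem 3, with the extended table as $T_1$, to narrow the bracket until $A_t^\sigma$ is affine. If there is none, it is affine already.

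By induction, $A_s^\sigma(k)$ is the greatest gain of a set of variables of sign $\sigma$ that has total weight $k$ and, for every $t$, has weight at most $B_t$ in $I_1\cup\dots\cup I_t$. It follows that on the bracket

$$F(\theta)=p(\theta)y+\max\{A_s^+(k)+A_s^-(k'):\ 0\le k,k'\le B_s,\ \ k-k'\le b-ay\}. \tag{5}$$

Indeed, each finite candidate on the right is the profit of a feasible solution obtained by changing coordinates of $y$. Conversely, an optimal solution satisfying (3) meets all the weight restrictions.

*Combining the two signs.* Convolution with the zero table $Z$ takes prefix maxima, so $Z$ is simple. Use Theorem 3 once more to make $R=A_s^+*Z$ affine. The maximum in (5) equals

$$\max_{0\le k'\le B_s}\bigl\{R(\min\{B_s,\ k'+b-ay\})+A_s^-(k')\bigr\}.$$

Its finite terms form an explicit list of at most $B_s+1$ affine functions, which includes the term for $k'=0$. Theorem 1 now gives a bracket on which $F$ is affine.

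*Counting operations.* Theorem 3 is used at most $2s+1=O(H^2)$ times. By (4), each use takes an expected $O(H^2)$ tests and $O(W^2H^6)$ other operations. In all we use an expected $O(H^4)$ tests and $(n+W^2)H^{O(1)}$ other operations.

For an evaluation, carry out the same computation on a numerical profit vector: sort, form the partition, compute the tables by Theorem 5, and take the maximum in (5) using prefix maxima. Stored maximizing indices give an optimal solution. This is essentially the algorithm of [5], and it takes $(n+W^2)H^{O(1)}$ operations. Using it for all tests and for the two evaluations in Observation 2 gives the stated bound. $\square$

## 6 Facets and Related Problems

A Fenchel cut need not define a facet. It can be rotated until it does, as in the tilting procedure for local cuts [8], and each rotation is an instance of STEP.

The point $x^0=(1,\dots,1)/(n+1)$ is interior to $P$, since $P$ contains the origin and the unit vectors. For $\lambda\ne0$ define

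$$\rho(\lambda)=\frac{v(\lambda)}{f(\lambda)-\lambda x^0}.$$

For a cut, this is the distance from $\hat x$ to its hyperplane divided by the distance from $x^0$ to that hyperplane.

**Corollary 1** *Given $\lambda$ with $v(\lambda)>0$, one can find $\lambda'$ such that $\lambda'x\le f(\lambda')$ defines a facet of $P$ and $\rho(\lambda')\ge\rho(\lambda)$, in an expected $O(n^2b\log^2(nb)+n^3)$ operations.*

**Proof.** Scale $\lambda$ so that $f(\lambda)-\lambda x^0=1$. Then $\rho(\lambda)=\lambda(\hat x-x^0)-1$. We maintain this normalization together with a set $S\subseteq K$, initially empty. The points $x\in S$ satisfy $\lambda(x-x^0)=1$, and the vectors $x-x^0$ are linearly independent.

While $|S|<n$, choose $d\ne0$ orthogonal to these vectors, with its sign chosen so that $d(\hat x-x^0)\ge0$. Solve STEP with $\gamma=1+\lambda x^0$ and $\delta=dx^0$. Since $x^0$ is interior, $f(d)>\delta$, and so $\theta^*$ is finite. Replace $\lambda$ by $\lambda+\theta^*d$. The normalization is preserved, the points of $S$ remain tight, and $\rho$ does not decrease. The returned point $x$ is tight and has $d(x-x^0)>0$, so it can be added to $S$ without loss of independence.

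After $n$ steps, $n$ affinely independent points of $K$ are tight. A basis of the orthogonal complement can be maintained in $O(n^2)$ operations per step, and Theorem 4 bounds the rest. $\square$

Three other one-parameter problems can be treated in the same way. The first is the longer step suggested in the conclusions of [4], where a direction is followed until it ceases to improve $v$. The second is the 0/1 form of the ratio problem of [14], and the third is an inverse-parametric problem of the kind studied in [6].

**Corollary 2** *Each of the following can be done exactly in an expected $O(nb\log^2(nb))$ operations.*

*(a) Maximize $v(\lambda+\theta d)$ over a given interval $[0,\bar\theta]$ with $\bar\theta>0$.*

*(b) Minimize or maximize $(c_0+cx)/(e_0+ex)$ over $K$, provided $e_0+ex>0$ on $K$.*

*(c) Given $\gamma>f(\lambda)$, find the least $\theta\ge0$ with $f(\lambda+\theta d)=\gamma$, or show that there is none.*

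**Proof.** (a) Let $\theta^*$ now denote the largest maximizer of the concave function $\psi(\theta)=v(p(\theta))$ on $[0,\bar\theta]$. For $0<\theta\le\bar\theta$, we have $\theta\le\theta^*$ exactly when the left derivative of $\psi$ at $\theta$ is nonnegative. This derivative is

$$d\hat x-\min\{dx:\ x\in K,\ p(\theta)x=F(\theta)\}.$$

The recursion computes it in $O(nb)$ operations when ties are broken in favor of smaller $dx$. Tests are therefore available.

If $\bar\theta\le\theta^*$ we are done. Otherwise $[0,\bar\theta]$ is a bracket, and the proof of Theorem 4 narrows it to a bracket $[l,u]$ on which $F$, and hence $\psi$, is affine. The slope of $\psi$ there is negative because $u>\theta^*$. Thus $\theta^*=l$.

(b) By negating the numerator if necessary, consider minimization. One evaluation gives $\eta=\min_{x\in K}(e_0+ex)>0$. The number $t_0=-(|c_0|+\sum_j|c_j|)/\eta$ is a lower bound on the ratio. Solve STEP with

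$$\lambda=t_0e-c,\qquad d=e,\qquad\gamma=c_0-t_0e_0,\qquad\delta=-e_0.$$

The inequality belonging to $x$ reads $(t_0+\theta)(e_0+ex)\le c_0+cx$. Hence the minimum ratio is $t_0+\theta^*$, and the returned point attains it.

(c) Solve STEP with $\delta=0$. Since $F(0)<\gamma$, convexity gives $F(\theta)<\gamma$ for $0\le\theta<\theta^*$. If $\theta^*$ is finite then $F(\theta^*)=\gamma$. $\square$

Finally, Fenchel cuts may be derived from subproblems other than a single 0/1 row.

**Corollary 3** *The problem STEP can be solved exactly in an expected*

*(a) $O(nb\log^2(nb))$ operations if $K$ is replaced by $\{x\in\mathbb Z^n:ax\le b,\ 0\le x\le\bar x\}$, for any vector $\bar x$ of positive integer bounds;*

*(b) $O(nN\log^2(nN))$ operations if $K$ is replaced by $\{x\in\{0,1\}^n:Ax\le b\}$, where $A$ has a fixed number of rows, the data are nonnegative integers, the columns of $A$ are nonzero and at most $b$, and $N=\prod_i(b_i+1)$.*

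**Proof.** Observation 2 holds for any finite nonempty set $K$.

For (a), modify the proof of Theorem 4 by setting $T_j(ia_j)=ip_j(\theta)$ for the integers $0\le i\le\min\{\bar x_j,b/a_j\}$. These tables are affine, and they are simple by Theorem 5. In particular, an evaluation still costs $O(nb)$.

For (b), index the tables by the $N$ integer vectors $0\le k\le b$, read the inequalities in (2) componentwise, and let $a_j$ denote column $j$ of $A$. Convolution remains associative, each entry of a convolution has at most $N$ terms, and convolution with $T_j$ costs $O(N)$. The proofs of Theorems 3 and 4 use nothing else about the index set, so they apply with $N$ in place of $B+1$. $\square$

## 7 Conclusions

The exact step length in Boyd's ascent algorithm can be found at an expected cost within a factor $O(\log^2(nb))$ of one pass through the full knapsack table. The same method yields a bound nearly quadratic in the largest weight, and it speeds up the rotation of a cut into a facet.

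Several questions remain. Our algorithms are randomized, and we do not know a deterministic algorithm with the bound of Theorem 4. Nor do we know whether the logarithmic factors can be removed. The sweeps also rely on the fact that a block of variables has the same table wherever the recursion enters it. For this reason the argument does not extend to arbitrary dynamic programs, and the cost of the sweeps is measured against the full table rather than the subgraph of reachable states used in [4].

The results bound the cost of a step and leave open the number of steps the ascent algorithm takes. They are worst-case bounds on expected operation counts, and no computational experiments have been made. Since Boyd found degenerate pivots to be a major expense in practice, a natural next step is to test whether the longer steps of Corollary 2 reduce their number.

## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.

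[2] K. Axiotis and C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. *Proceedings of ICALP*, 2019.

[3] K. E. Batcher. Sorting networks and their applications. *Proceedings of the AFIPS Spring Joint Computer Conference*, 1968.

[4] E. A. Boyd. Fenchel cutting planes for linear integer programming problems. Technical Report TR90-20, 1990.

[5] K. Bringmann. Knapsack with small items in near-quadratic time. *Proceedings of STOC*, 2024. Numbering as in arXiv:2308.03075.

[6] R. E. Burkard and U. Pferschy. The inverse-parametric knapsack problem. *European Journal of Operational Research* 83, 1995.

[7] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete and Computational Geometry* 22, 1999.

[8] V. Chvátal, W. Cook, and D. Espinoza. Local cuts for mixed-integer programming. *Mathematical Programming Computation* 5, 2013.

[9] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry* 4, 1989.

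[10] R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *Journal of the ACM* 34, 1987.

[11] H. Crowder, E. L. Johnson, and M. Padberg. Solving large-scale zero-one linear programming problems. *Operations Research* 31, 1983.

[12] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[13] M. E. Dyer. Linear time algorithms for two- and three-variable linear programs. *SIAM Journal on Computing* 13, 1984.

[14] H. Ishii, T. Ibaraki, and H. Mine. Fractional knapsack problems. *Mathematical Programming* 13, 1977.

[15] C. Jin. 0-1 knapsack in nearly quadratic time. *Proceedings of STOC*, 2024.

[16] T. Matsui, Y. Saruwatari, and M. Shigeno. An analysis of Dinkelbach's algorithm for 0-1 fractional programming problems. Technical Report METR92-14, University of Tokyo, 1992.

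[17] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4, 1979.

[18] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30, 1983.

[19] N. Megiddo. Linear-time algorithms for linear programming in $R^3$ and related problems. *SIAM Journal on Computing* 12, 1983.

[20] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[21] H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.
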